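\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sign}{\mathrm{sign}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of the Variance-Adaptive Progress Bound for PMW-Bernstein}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
PMW-Bernstein, due to Benstaali, Louafi, and Bessah, is a version of Private Multiplicative Weights (PMW) whose step depends on the variance of the current query. Its main theorem states that an accurately measured update with error $e$ and variance $v$ lowers the Kullback--Leibler potential by at least $\frac38e^2/(v+e)$. This paper gives a short, self-contained proof. Convexity of the exponential shows that the update never overshoots the measurement, and integrating a linear function then gives the theorem. The argument needs no exponential-moment bound, no estimate of the logarithm, and no case analysis. The weighted energy bound and both update regimes follow with their original constants, and an example shows that $3/8$ is optimal.
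\end{abstract}

\section{Introduction}

A statistical agency or a medical registry may be asked thousands of questions about the same confidential records, each prompted by earlier answers. Differential privacy (DP) limits what these answers reveal about one person~\cite{dwork2006}, and charges every fresh measurement against a finite budget. PMW~\cite{hardt2010} saves on measurements by answering from a public hypothesis, which it corrects only after detecting a large error. Its utility therefore depends on how much each correction achieves.

Benstaali, Louafi, and Bessah~\cite{benstaali2026} proposed the step $\log(1+\widehat e/v)$, where $\widehat e$ is the measured error and $v$ is the variance of the query under the hypothesis. All of their update bounds rest on one theorem about the progress made by this step. Its proof first bounds the progress of an arbitrary step, then substitutes the logarithm, and finally minimizes a transcendental function of two variables.

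We instead let the measured error grow from $0$ to $\widehat e$ and follow the potential along the way. When the measured error is $z$, the hypothesis answer has moved by at most $z$. As a result, the potential falls at rate at least $(e-z)/(v+e)$, where $e$ is the true error. The theorem is the integral of this rate.

This paper provides:
\begin{enumerate}
\item a proof of the progress theorem and the energy bound~\cite[Theorems~2 and~3]{benstaali2026}, under the same hypotheses and with the same constants, that relies on no cited result;
\item from the same computation, a bound for every measurement of the correct sign;
\item an example, not needed for the proof, showing that the constants of both theorems are optimal.
\end{enumerate}

Section~\ref{sec:related} discusses earlier arguments. Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the notation and the claim, and Section~\ref{sec:potential} contains the whole proof. Section~\ref{sec:discussion} comments on the method and the constants, and Section~\ref{sec:conclusion} summarizes.

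\section{Related Work}
\label{sec:related}

We describe the existing proof and then the techniques closest to ours.

\subsection{Potential arguments for private data release}

Hardt and Rothblum~\cite{hardt2010} bounded the number of PMW updates by telescoping a relative-entropy potential; see also~\cite{gupta2012}. We keep that scheme. The only proof of the variance-adaptive bound that we know is the original one~\cite{benstaali2026}. It quotes the estimate behind Bennett's inequality~\cite{bennett1962},
\begin{equation}
\label{eq:bennett}
\log\E\exp(\eta Y)\leq v\,(\exp(\eta)-\eta-1),\qquad\eta\geq0,
\end{equation}
for a centered variable $Y\leq1$ of variance $v$. It also proves, by differentiation, that
\begin{equation}
\label{eq:log}
\log(1+u)\geq\frac{2u}{2+u},\qquad u\geq0.
\end{equation}
The theorem is reduced through~\eqref{eq:bennett} to a lower bound on
$$
(w+1)^2\log(1+\rho/w)-\rho(w+1)
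$$
for $w>0$ and $\rho\in[1/2,3/2]$. A partial derivative places the minimum at an endpoint, one use of~\eqref{eq:log} decides which endpoint, and a second use estimates the value there.

\subsection{Logarithmic step sizes}

Tran-Dinh, Li, and Cevher~\cite[Lemma~2]{trandinh2015} obtained a step of the same logarithmic form, with a descent guarantee, for the self-concordant-like functions of Bach~\cite{bach2010}. This class contains log-partition functions~\cite[Lemma~2]{li2017}. That analysis goes through third derivatives and assumes an exact gradient, which corresponds here to a noiseless measurement.

\subsection{Integration along a path}

Bounding the derivative of a moment generating function and then integrating is a standard method for concentration inequalities~\cite{chatterjee2007,ghosh2009}. Karampatziakis and Langford~\cite{karampatziakis2011} treat a learning update as a continuous path that does not overshoot its target. The closest precedent for our last step is due to Qin, Jun, and Zhang~\cite[Lemma~26]{qin2023}. They write the divergence between two Bernoulli laws as an integral and replace its denominator by the variance plus the difference of the means.

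\subsection{Synthesis of Existing Approaches}

The mechanism and the theorem belong to~\cite{benstaali2026}, and the general techniques above are known. Our contribution is to use the measured error itself as the path variable. The logarithm then disappears on differentiation, and the noise affects only the upper limit of an integral. Table~\ref{tab:comparison} lists what each proof requires.

\begin{table}[t]
\caption{Ingredients of the two proofs of the progress theorem.}
\label{tab:comparison}
\centering
\begin{tabular}{lcc}
\toprule
\textbf{Ingredient} & \textbf{Proof in~\cite{benstaali2026}} & \textbf{This paper}\\
\midrule
Formula for the potential decrease & $\checkmark$ & $\checkmark$\\
A derivative in the measured error & $\checkmark$ & $\checkmark$\\
Exponential-moment bound~\eqref{eq:bennett} & $\checkmark$ & convexity only\\
Logarithmic lemma~\eqref{eq:log} & $\checkmark$ (twice) & $\times$\\
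Reduction to two endpoints & $\checkmark$ & $\times$\\
Endpoint comparison and estimate & $\checkmark$ & $\times$\\
Integral of a linear function & $\times$ & $\checkmark$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Notations}
\label{sec:prelim}

We use the notation of~\cite{benstaali2026}. The universe $\calX$ is finite, $p$ is the empirical distribution of the database, and $h_t$ is the hypothesis at round $t$. The first hypothesis is a prior $h_1=r$ of full support. Logarithms are natural, and the letter $e$ always denotes an error.

\begin{definition}[Error and variance]
For the query $q_t:\calX\to[0,1]$ of round $t$, put
\begin{gather*}
a_t=\E_p\,q_t,\qquad \mu_t=\E_{h_t}q_t,\qquad v_t=\Var_{h_t}(q_t),\\
e_t=|\mu_t-a_t|,\qquad s_t=\sign(\mu_t-a_t).
\end{gather*}
\end{definition}

\begin{definition}[PMW-Bernstein update]
A private screening test selects a finite set $U$ of updated rounds. For $t\notin U$, set $h_{t+1}=h_t$. For $t\in U$, a noisy measurement $y_t$ of $a_t$ gives
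$$
\widehat e_t=|\mu_t-y_t|,\qquad \widehat s_t=\sign(\mu_t-y_t),
$$
and the next hypothesis is the distribution
\begin{equation}
\label{eq:update}
h_{t+1}(x)\propto h_t(x)\exp(-\eta_t\widehat s_tq_t(x)).
\end{equation}
Here $\eta_t=\log(1+\widehat e_t/v_t)$ if $v_t>0$, and $\eta_t=0$ otherwise.
\end{definition}

Every $h_t$ has full support. If $e_t>0$, then $q_t$ is not constant, and so $v_t>0$.

\section{Problem Statement}
\label{sec:problem}

Call the measurement of an updated round \emph{accurate} if
\begin{equation}
\label{eq:accurate}
\widehat s_t=s_t\qquad\text{and}\qquad \frac{e_t}{2}\leq\widehat e_t\leq\frac{3e_t}{2}.
\end{equation}
We must show that such a round lowers $\KL(p\Vert h_t)$ by at least $\frac38e_t^2/(v_t+e_t)$. This claim is deterministic, so it does not matter how the queries, the set $U$, or the measurements are generated. The privacy guarantee of~\cite{benstaali2026} is a separate composition argument, which we neither use nor alter.

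\section{Potential Analysis}
\label{sec:potential}

We treat one round first and then sum over all rounds.

\subsection{Potential Function}

The potential $\Phi_t=\KL(p\Vert h_t)=\E_p\log(p/h_t)$ is finite and nonnegative, and
\begin{equation}
\label{eq:drop}
\Phi_t-\Phi_{t+1}=\E_p\log(h_{t+1}/h_t).
\end{equation}

\subsection{Potential Decrease Under Accurate Measurement}

The following lemma says that the step $\log(1+z/v)$ moves the mean by at most $z$.

\begin{lemma}[No overshoot]
\label{lem:overshoot}
Let $h$ be a distribution on $\calX$, and let $Y:\calX\to(-\infty,1]$ satisfy $\E_hY=0$ and $\E_hY^2=v>0$. For $z\geq0$, put $W_z=(1+z/v)^Y$. Then
$$
m(z):=\frac{\E_h[YW_z]}{\E_hW_z}\leq z.
$$
\end{lemma}

\begin{proof}
The function $f(y)=(1+z/v)^y$ is convex. Hence, for nonzero $y\leq1$, the chord slope $(f(y)-1)/y$ is at most its value $z/v$ at $y=1$. Multiplying by $y^2$ gives
$$
Y(W_z-1)\leq (z/v)\,Y^2,
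$$
which also holds where $Y=0$. Taking expectations yields $\E_h[YW_z]\leq z$, while $\E_hW_z\geq f(0)=1$ by Jensen's inequality.
\end{proof}

\begin{theorem}[Variance-adaptive progress]
\label{thm:progress}
Every updated round with $e_t>0$ and $\widehat s_t=s_t$ satisfies
\begin{equation}
\label{eq:general}
\Phi_t-\Phi_{t+1}\geq\frac{e_t^2-(\widehat e_t-e_t)^2}{2(v_t+e_t)}.
\end{equation}
In particular, under~\eqref{eq:accurate},
\begin{equation}
\label{eq:main}
\Phi_t-\Phi_{t+1}\geq\frac38\,\frac{e_t^2}{v_t+e_t}.
\end{equation}
\end{theorem}

\begin{proof}
Omit the index $t$ and take $Y=s(\mu-q)$. This function meets the hypotheses of Lemma~\ref{lem:overshoot}, and $\E_pY=e$. Since $\widehat s=s$ and constant factors cancel on normalization, the update~\eqref{eq:update} reads $h_{t+1}=hW_{\widehat e}/\E_hW_{\widehat e}$. By~\eqref{eq:drop}, the potential decreases by $G(\widehat e)$, where
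$$
G(z)=e\log(1+z/v)-\log\E_hW_z,\qquad G(0)=0.
$$
As $\partial_zW_z=YW_z/(v+z)$, the lemma gives
$$
G'(z)=\frac{e-m(z)}{v+z}\geq\frac{e-z}{v+z}\geq\frac{e-z}{v+e}.
$$
The last inequality holds for all $z\geq0$, because its left side exceeds its right side by $(e-z)^2/((v+z)(v+e))$. Therefore
$$
G(\widehat e)\geq\int_0^{\widehat e}\frac{e-z}{v+e}\,dz
=\frac{e^2-(\widehat e-e)^2}{2(v+e)}.
$$
Under~\eqref{eq:accurate} we have $(\widehat e-e)^2\leq e^2/4$, and~\eqref{eq:main} follows.
\end{proof}

\subsection{Global Utility Bound}

The remaining deductions are those of~\cite{benstaali2026}, included for completeness. We read $e_t^2/(v_t+e_t)$ as $0$ when $e_t=0$.

\begin{theorem}[Weighted energy bound]
\label{thm:energy}
If all updated rounds satisfy~\eqref{eq:accurate}, then
\begin{equation}
\label{eq:energy}
\sum_{t\in U}\frac{e_t^2}{v_t+e_t}\leq\frac83\KL(p\Vert r).
\end{equation}
\end{theorem}

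\begin{proof}
If $t\in U$ and $e_t=0$, then~\eqref{eq:accurate} forces $\eta_t=0$. So the potential changes only on rounds covered by~\eqref{eq:main}. It starts at $\KL(p\Vert r)$ and stays nonnegative, so summing~\eqref{eq:main} proves the claim.
\end{proof}

\begin{corollary}[Classical and fast regimes]
\label{cor:regimes}
In the setting of Theorem~\ref{thm:energy}, write $K=\KL(p\Vert r)$. Then $\sum_{t\in U}e_t^2\leq\frac{10}{3}K$. If $v_t\leq Be_t$ on $U$ for some $B\geq0$, then also $\sum_{t\in U}e_t\leq\frac83(B+1)K$. When $e_t\geq\alpha>0$ on $U$, these give, respectively,
$$
|U|\leq\frac{10K}{3\alpha^2}
\qquad\text{and}\qquad
|U|\leq\frac{8(B+1)K}{3\alpha}.
$$
\end{corollary}

\begin{proof}
Since $q_t$ takes values in $[0,1]$, we have $v_t\leq1/4$ and $e_t\leq1$. Bound the denominators in~\eqref{eq:energy} by $5/4$ for the first sum and by $(B+1)e_t$ for the second. When $e_t\geq\alpha$ on $U$, the two sums are at least $|U|\alpha^2$ and $|U|\alpha$.
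\end{proof}

\subsection{Screening-Calibrated Update Bounds}

The screening test of~\cite{benstaali2026} selects round $t$ only if $e_t+\nu_t\geq3\alpha/4+\xi_j$, where $\nu_t$ and $\xi_j$ are the test and threshold noises. If all these noises are at most $\alpha/8$ in absolute value, then $e_t\geq\alpha/2$ on $U$. Applying Corollary~\ref{cor:regimes} with $\alpha/2$ turns its two bounds into $40K/(3\alpha^2)$ and $16(B+1)K/(3\alpha)$.

\section{Discussion}
\label{sec:discussion}

Nothing in this section is needed for the proofs above.

\subsection{Source of the Simplification}

Lemma~\ref{lem:overshoot} is a differential form of~\eqref{eq:bennett}, which is recovered by integrating $m(z)/(v+z)\leq z/(v+z)$. The differential form is easier to prove, since it only compares two chords. It is also easier to use. Starting from~\eqref{eq:bennett} leaves the expression $(v+e)\log(1+\widehat e/v)-\widehat e$. One can avoid the endpoint analysis by applying~\eqref{eq:log} directly to this expression, but both~\eqref{eq:bennett} and~\eqref{eq:log} must then still be established. Replacing $v+z$ by $v+e$ before integrating removes the need for either.

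The proof also explains the constant. When the sign is correct, $|\widehat e_t-e_t|=|y_t-a_t|$, so the numerator in~\eqref{eq:general} is the squared error minus the squared measurement noise. Relative noise at most $\gamma<1$ gives the constant $(1-\gamma^2)/2$, and $3/8$ is the case $\gamma=1/2$.

\subsection{Optimality of the Constants}

\begin{proposition}[Sharpness]
The constant $8/3$ in~\eqref{eq:energy} cannot be lowered, and the constant $3/8$ in~\eqref{eq:main} cannot be raised.
\end{proposition}

\begin{proof}
Let $\calX=\{0,1\}$, let $r$ be uniform, and let $p(1)=1/2+\theta$ for a small rational $\theta>0$. Perform $N$ updates with $q_t(x)=x$ and $y_t=(\mu_t+a_t)/2$, so that~\eqref{eq:accurate} holds. For fixed $N$ and $\theta\to0$, we claim that
$$
a_t-\mu_t=2^{1-t}\theta+O(\theta^2),\qquad 1\leq t\leq N.
$$
This is clear for $t=1$. If it holds at round $t$, then $s_t=-1$, $\mu_t=1/2+O(\theta)$, $v_t=1/4+O(\theta^2)$, and $\eta_t=2e_t+O(\theta^2)$. The update adds $\eta_t$ to $\log(\mu_t/(1-\mu_t))$. Hence $\mu_{t+1}-\mu_t=\eta_t/4+O(\theta^2)=e_t/2+O(\theta^2)$, which completes the induction. It follows that
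$$
\sum_{t=1}^N\frac{e_t^2}{v_t+e_t}=\frac{16}{3}(1-4^{-N})\theta^2+O(\theta^3),
$$
whereas $\KL(p\Vert r)=2\theta^2+O(\theta^4)$. The ratio tends to $8/3$ as $\theta\to0$ and then $N\to\infty$. Finally, a larger constant in~\eqref{eq:main} would yield a smaller one in~\eqref{eq:energy}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The progress theorem for PMW-Bernstein follows from one property of its step: a measured error $z$ moves the hypothesis answer by at most $z$. One integration turns this property into the decrease $\frac38e_t^2/(v_t+e_t)$, whose constant is optimal. The energy bound, the general $O(1/\alpha^2)$ regime, and the conditional $O(1/\alpha)$ regime then follow by summation.

\end{document}
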